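\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{Sum-Free Sequences of Nearly Maximal Reciprocal Sum:\\ Dense Blocks and Long Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem from which Finch's convex maximization problem arose: maximize $\sum 1/a_i$ when no term is a sum of distinct earlier terms. Every sequence whose sum is close enough to the supremum $\lambda$ has a large index $n$ with $a_n\le n^{2+\varepsilon}$ such that all later terms exceed $a_n^{3/2-\varepsilon}$. A sequence attaining $\lambda$, if there is one, consists of infinitely many dense blocks, each of which governs the mean spacing of the next. Whether $\lambda$ is attained is left open. We also show that $\lambda>2.066$.
\end{abstract}

\section{Problem}

Maximize
\[
f(A)=\sum_i\frac1{a_i}
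\]
over all finite or infinite sequences $A=\{a_1<a_2<\cdots\}$ of positive integers that are \textit{sum-free}, meaning that no term is a sum of distinct earlier terms. The supremum $\lambda$ is finite by a theorem of Erd\H{o}s \cite{Er}. Call $A$ \textit{extremal} if $f(A)=\lambda$. Levine and O'Sullivan \cite{LOS} asked for the value of $\lambda$ and for the extremal sequences, if any exist. We describe the shape that is forced on $A$ as $f(A)$ approaches $\lambda$. Write $s_n=a_1+\cdots+a_n$.

\head{Theorem One.} For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that every sum-free $A$ with $f(A)>\lambda-\eta$ has an index $n>1/\varepsilon$ for which:
\begin{enumerate}
\item[(i)] $a_n\le n^{2+\varepsilon}$
\item[(ii)] $s_n\ge a_n^{3/2-\varepsilon}$, and every term after $a_n$ is at least $(1-\varepsilon)s_n$
\item[(iii)] every integer between $a_n^{1+\varepsilon}$ and $s_n-a_n^{1+\varepsilon}$ is a sum of distinct terms among $a_1,\dots,a_n$.
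\end{enumerate}

\head{Theorem Two.} If $A$ is extremal, then there are indices $n_1<n_2<\cdots$ such that, with $w_i=a_{n_i}$ and as $i\to\infty$:
\begin{enumerate}
\item[(iv)] $s_{n_i}=w_i\,n_i^{1+o(1)}$ and $a_{n_i+1}\ge(1-o(1))s_{n_i}$
\item[(v)] $n_{i+1}\ge n_i^{2-o(1)}$
\item[(vi)] $w_{i+1}=w_i\,n_{i+1}^{1+o(1)}$.
\end{enumerate}
Moreover, for each $\varepsilon$, statements (i)--(iii) hold at $n=n_i$ for all large $i$.

\medskip
By (vi), the mean spacing in a block is the last term of the preceding block, up to a factor $n_{i+1}^{o(1)}$. The exponent $2$ in (i) is also the threshold for the growth that a sum-free sequence can maintain at all indices \cite{LS}.

\head{Remark.} Sum-free sequences satisfy
\begin{equation}\label{kappa}
a_i\ge(j+1)(i-a_j)
\end{equation}
for all $i,j$ \cite{LOS}. Finch \cite{Fi} studied the maximum of $f$ over the polyhedron given by these inequalities. His candidate $1,2,4,6,9,12,\dots$ is built greedily and grows smoothly. Theorem Two shows that a solution of the original problem must generate itself in a quite different way.

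\head{Remark.} We do not prove that $\lambda$ is attained. Riblet and Schehr \cite[\S6.2]{RS} state in passing that it is, but their compactness theorem requires a continuous objective. Here continuity fails: the sum-free set $\{k,\dots,2k\}$ tends to the empty set while its reciprocal sum tends to $\log2$. Theorem One holds either way. It applies, for example, to the best sequences of $k$ terms when $k$ is large.

\section{Solution}

For a finite set $F$, let $\sigma(F)$ be its sum and $\Sigma(F)$ the set of its subset sums, including $0$. For sum-free $A$ and real $x>0$, let
\[
A_x=A\cap[1,x],\qquad S(x)=\sigma(A_x),\qquad N(x)=|A\cap(x,2x]|,
\]
\[
\tau(x)=f(A\setminus A_x),\qquad Q(x)=x\,\tau(x),\qquad Q^*(x)=\sup_{u\le x}Q(u).
\]
We use freely that
\[
N(x)\le2Q(x),\qquad S(x)\le2x\max_{u\le x}N(u)\le4xQ^*(x),\qquad
\tau(x)\le\sum_{j\ge0}\frac{N(2^jx)}{2^jx}.
\]
An extremal sequence is infinite, since a finite sum-free set can be extended. We show that, for extremal $A$:
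\begin{enumerate}
\item[(a)] for each $B>0$ there are arbitrarily large $y$ with $N(y)>(\log y)^B$
\item[(b)] where $Q$ is large and $\tau$ falls, the subset sums fill an interval and force a gap
\item[(c)] each such gap leads to the next, which gives Theorem Two
\end{enumerate}
and finally that
\begin{enumerate}
\item[(d)] Theorem One holds, whether or not an extremal sequence exists.
\end{enumerate}
The method is to compare $A$ with competitors assembled from translated pieces of $A$ itself. Throughout, $y$ is large and $L=100\log y$. The notation $U\ll V$ means $U=O(V)$.

\subsection{Key Inequalities}

Call a set of integers \textit{$F$-independent} if none of its positive differences lies in $\Sigma(F)$. For every finite $F\subset A$, the following sets are $F$-independent:
\begin{equation}\label{indep}
\{0\}\cup(A\setminus F),\qquad\qquad A\cap(u,2u].
\end{equation}
For the second, note that a representation of a difference can use only terms below $u$.

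Let $W\subset A$ and $Z\subset(x,2x]$, and suppose that $\{0\}\cup Z$ is $(A_x\setminus W)$-independent. Two members of $Z$ sum to more than $2x$, so $(A_x\setminus W)\cup Z$ is sum-free. Hence
\begin{equation}\label{exch}
\frac{|Z|}{2x}\le\tau(x)+f(W\cap A_x)+\lambda-f(A).
\end{equation}
Suppose that $A$ is extremal, and translate an $A_y$-independent set of diameter at most $y$ so that it begins at $0$. By (\ref{exch}) it has at most $2Q(u)$ members in $(u,2u]$ for each $u\le y$. Summing dyadically, and cutting longer sets into pieces, we get
\begin{equation}\label{size}
|Z|\ll L\,Q^*(y)\,X/y
\end{equation}
for every $A_y$-independent $Z$ of diameter at most $2X$, where $X\ge y$.

\head{Lemma One.} If $A$ is sum-free, $0<\delta\le1/2$, and $N(u)\le\delta u$ for all $u\ge x$, then $\tau(x)\ll\delta\log(1/\delta)$.

\head{Proof of Lemma One.} By (\ref{kappa}), for all $t$ and $j$,
\begin{equation}\label{count}
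|A_t|\le\frac t{j+1}+a_j .
\end{equation}
Fix $\theta\le1/4$ and call $u\in\{x,2x,4x,\dots\}$ \textit{rich} if $N(u)\ge\theta u$. A rich $u$ is at least $1/2$. Suppose $u_0$ is the least rich value that is at least $4/\theta^2$, and take $j=|A_{2u_0}|\ge4/\theta$. Every rich $u$ then satisfies $\theta u\le\theta u/2+2u_0$, so $u\le4u_0/\theta$. Thus there are $O(\log(1/\theta))$ rich values, whether or not $u_0$ exists. The values with $\theta<N(u)/u\le2\theta$ therefore contribute $O(\theta\log(1/\theta))$ to $\tau(x)$. Sum over $\theta=\delta/2,\delta/4,\dots$. QED.

\head{Lemma Two.} Let $A$ be extremal, let $K$ be $A_x$-independent with diameter at most $w$, where $w\ge1$, and let $s\ge\max\{x,S(x)\}$. Then, uniformly as $s/w\to\infty$,
\[
\tau(x)\ge(1-o(1))\frac{|K|}s\log\frac sw .
\]

\head{Proof of Lemma Two.} We may take $s,w$ to be integers and translate $K$ into $[w+1,2w+1]$. Put
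\[
J=\left\lfloor\frac{s/w}{\log(s/w)}\right\rfloor,\qquad D=s+J(2w+1)+1,\qquad
E=\{jD+k:1\le j\le J,\ k\in K\}.
\]
Suppose that $jD+k$ is the sum of $t$ smaller members $j_lD+k_l$ of $E$ and a number $z\in\Sigma(A_x)$. Then $t\le J$, so $k_1+\cdots+k_t+z<D$. It follows that
\begin{equation}\label{digits}
j=j_1+\cdots+j_t,\qquad k=k_1+\cdots+k_t+z .
\end{equation}
The first equation excludes $t=0$, independence excludes $t=1$, and $k\le2w+1$ excludes $t\ge2$. Hence $A_x\cup E$ is sum-free, and
\[
\tau(x)\ge f(E)\ge\frac{|K|}D\sum_{j=1}^J\frac1{j+1}.
\]
Since $D\sim s$ and $\log J\sim\log(s/w)$, the result follows. QED.

\medskip
A term may be used only once in a sum. The next definition lets a small reserve of terms stand in for many others.

\head{Definition.} An integer $k$ is a \textit{near period} of a finite set $R$ if
\[
|(\Sigma(R)+k)\setminus\Sigma(R)|\le|\Sigma(R)|/10 .
\]
If every member of a finite set $K$ is a near period of $R$, then averaging gives a \textit{center} $c\in\Sigma(R)$, such that both $c-k$ and $c+k$ lie in $\Sigma(R)$ for at least $4/5$ of the $k\in K$.

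To \textit{fill} disjoint sets $R_1,\dots,R_t$ from a further finite set $E$, repeatedly move into some $R_j$ a member of $E$ that is not a near period of $R_j$. At the end, each remaining member of $E$ is a near period of every $R_j$. Each move multiplies $|\Sigma(R_j)|$ by more than $1.1$. A subset of $[1,Y]$ has at most $Y^2$ subset sums for $Y\ge2$, so if $R_j\subset[1,Y]$ is built from the empty set by such moves, then
\[
|R_j|\le21\log Y .
\]

\head{Lemma Three.} Let $A$ be sum-free, $q=N(y)$ and $X\ge3y$. If an integer $h$ with $X+Ly\le h\le qy/4$ is missing from $\Sigma(A_X)$, then
\[
\frac q{4X}\le\tau(X)+\frac{2h}{y^2}+\lambda-f(A).
\]

\head{Proof of Lemma Three.} Fill one empty set $R$ from $A\cap(y,2y]$. Let $K$ be what remains and let $c$ be a center. Then $|R|\le L\le h/y\le q/4$ and $c\le Ly$. Subtract members of $K$ from $h-c$ one at a time, until we reach
\[
z=h-c-\sigma(G)\in[X-y,X+y),\qquad G\subset K,\quad|G|\le h/y .
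\]
The set $Z=\{z+k:k\in K,\ c-k\in\Sigma(R)\}$ lies in $(X,2X]$ and has at least $3q/5$ members. Let $W=R\cup G$. If $z+k\in Z$ were $\sigma(I)$ with $I\subset A_X\setminus W$, then
\[
h=\sigma(I)+\sigma(G)+(c-k)\in\Sigma(A_X).
\]
Together with (\ref{indep}), this shows that $\{0\}\cup Z$ is $(A_X\setminus W)$-independent. Now apply (\ref{exch}), noting that $f(W)\le2h/y^2$. QED.

\medskip
One missing sum thus makes room for one copy of a block. A longer independent set makes room for many copies side by side.

\head{Lemma Four.} Let $A$ be extremal, $K\subset A\cap(y,2y]$, $x\ge16y$ and $r=\lceil2x/y\rceil$. Let $P,R_1,\dots,R_{2r}$ be disjoint finite subsets of $A$ with union $W$. Suppose that:
\begin{itemize}
\item every member of $K$ is a near period of every $R_j$;
\item every $p\in P$ with $p>2y$ satisfies $rp\le\sigma(P\cap[1,p))$;
\item some $(A_x\cup W)$-independent set $h_0<\cdots<h_r$ satisfies $h_r-h_0\le\sigma(P)$ and $h_j-h_{j-1}\ge y+\sigma(R_{2j-1})+\sigma(R_{2j})$ for $1\le j\le r$.
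\end{itemize}
Then
\[
\frac{|K|}{14y}\le\tau(x)+f(W\cap A_x).
\]

\head{Proof of Lemma Four.} Let $c_j$ be a center of $R_j$. Consider $r$ bins with capacities
\[
g_j=h_j-h_{j-1}-c_{2j-1}-c_{2j}-y\ge0 .
\]
Take the members of $P$ in decreasing order. Place each in a bin that has room for it, and discard it if there is none. Initially the total room is at most the sum of the untreated members. Placing a member preserves this. So does discarding $p>2y$, because the total room is then less than $rp$. Hence either some $p\le2y$ is discarded, or no room is left at the end. In both cases the final contents $G_j$ satisfy $0\le g_j-\sigma(G_j)<2y$.

Define integers $z_0=0$ and
\[
z_j=z_{j-1}+h_j-h_{j-1}-c_{2j-1}-c_{2j}-\sigma(G_j),
\]
so that $y\le z_j-z_{j-1}<3y$. Let $K_0=\{0\}$ and, for $1\le j<r$,
\[
K_j=\{k\in K:\ c_{2j}-k\in\Sigma(R_{2j}),\ c_{2j+1}+k\in\Sigma(R_{2j+1})\}.
\]
Then $|K_j|\ge3|K|/5$ for $j\ge1$, and the pieces $z_j+K_j$ are disjoint and in increasing order.

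Their union is $(A_x\setminus W)$-independent. Within a piece this follows from (\ref{indep}). Suppose that $(z_j+k')-(z_i+k)=\sigma(I)$, where $i<j$, $k\in K_i$, $k'\in K_j$ and $I\subset A_x\setminus W$. Then
\[
h_j-h_i=\sigma(I)+\sum_{l=i+1}^j\sigma(G_l)+(c_{2i+1}+k)+\sum_{l=2i+2}^{2j-1}c_l+(c_{2j}-k').
\]
The summands are subset sums of disjoint parts of $A_x\cup W$, a contradiction.

Since $z_{r-1}\ge2x-y$, at least $\lfloor(x-y)/(3y)\rfloor\ge x/(4y)$ of the numbers $z_1,\dots,z_{r-1}$ lie in $[x-y,2x-2y]$. Their pieces lie in $(x,2x]$. Now (\ref{exch}) gives the result, because $3/40>1/14$. QED.

\head{Lemma Five.} Let $A$ be extremal, $q=N(y)$, $x\ge16y$ and $r=\lceil2x/y\rceil$. Suppose that $\tau(x)\le q/(100y)$ and $q\ge1000rL$. Then the terms in $(x,qy/100]$ lie in $r$ intervals of length $2Ly$, their number is $O(rL^2Q^*(y))$, and
\[
\tau(qy/100)\ll\frac{rL^3Q^*(y)}{qy}.
\]

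\head{Proof of Lemma Five.} Fill $2r$ empty sets $R_j$ from $A\cap(y,2y]$. This uses at most $rL\le q/1000$ terms. Let $K$ be what remains, and let $P$ consist of $\lceil q/100\rceil$ members of $K$.

Consider the terms exceeding $x$ in any interval of length $qy/100$. If $r$ intervals of length $2Ly$ do not cover them, then they include $h_0<\cdots<h_r$ with consecutive differences at least $2Ly$. Lemma Four now gives
\[
\frac{0.99q}{14y}\le\frac q{100y}+\frac{0.011q+1}y,
\]
which is false. By (\ref{size}), the number of these terms is therefore $O(rL^2Q^*(y))$. Consequently $N(u)/u\ll rL^2Q^*(y)/(qy)$ for $u\ge qy/100$. The last assertion follows from Lemma One, and is trivial if this bound on $N(u)/u$ exceeds $1/2$. QED.

\head{Lemma Six.} Let $A$ be sum-free, $q=N(y)$ and $X\ge2y$. Suppose that $q\ge L^4(X/y)^2$ and $S(y/L)\le qy/10$. If $\Sigma(A_X)$ contains all integers in $[2X,LX]$, then it contains all integers in $[2X,S(X)-2X]$.

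\head{Proof of Lemma Six.} Put $t=\lceil L^2X/y\rceil$, $T=10t$ and $\ell=\lceil\log_2X\rceil$. Since $q\le y+1$, we have $X\le y^2$ and $\ell\le L/30$.

Any $4T\ell^2$ terms of $A_X$ have at least $(4T\ell)^\ell\ge4^\ell\ell!\,T^\ell$ subsets of size $\ell$. These have at most $\ell X\le4^\ell$ different sums, so $\ell!\,T^\ell$ of them have the same sum. The sunflower lemma \cite{ER} states that, among more than $\ell!\,(T-1)^\ell$ sets of size $\ell$, some $T$ have all pairwise intersections equal. Removing that intersection leaves a \textit{family} of $T$ disjoint nonempty \textit{groups} with a common sum, which is at most $\ell X$.

Extract disjoint families from $A\cap(y/L,X]$ for as long as possible. The terms left in this interval sum to at most $4T\ell^2X\le qy/10$. Set aside $t$ groups of each family as spares. Since $S(X)\ge qy$, the other groups sum to at least $0.9\cdot0.8\,S(X)>S(X)/2$.

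Let $2X\le h\le S(X)/2$. Subtract groups that are not spares from $h$ until the remainder lies in $[2X,LX]$, and write the remainder as $\sigma(I)$ with $I\subset A_X$. The set $I$ has at most $t$ members above $y/L$, so it meets at most $t$ groups. Each subtracted group that meets $I$ can therefore be replaced by its own spare, from the same family, that misses $I$. Hence $h\in\Sigma(A_X)$. Taking complements covers $h>S(X)/2$. QED.

\subsection{Proof of (a)}

Suppose that $N(u)\le(\log u)^B$ for all large $u$. In this subsection, constants may depend on $A$ and $B$. Color $a_i$ red if $i$ is even and blue if $i$ is odd. For a positive integer $M$, put
\[
q=N(y),\qquad x=100My,\qquad r=200M .
\]
We first find a fixed $M$, and values of $y$ with $q$ arbitrarily large, such that:
\begin{itemize}
\item $Q^*(y^4)\le Mq$;
\item there are disjoint sets $R_1,\dots,R_{2r}$ of red terms in $(y,y^2]$, obtained by filling, with at most $q/100$ members altogether in $A_x$, such that every other red term in $(y,2y]$ is a near period of each $R_j$.
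\end{itemize}

Suppose first that $N(2^t)/t$ is unbounded on the positive integers. Choose $t_0$ at which this ratio has a large record value. Let $t\ge t_0$ maximize $N(2^t)/t^{B+1}$, and put $y=2^t$. Then $q/t$ is large, and
\[
N(2^{t'})\le q\max\{1,t'/t\}^{B+1}
\]
for all integers $t'$. This gives the first property, with $M$ depending only on $B$. Filling from the red terms in $(y,2y]$ gives the second, since it uses $O(t)$ terms.

Suppose instead that $N(u)\ll\log u$, so that $Q(u)\ll\log u$ and $S(u)\ll u\log u$. Let $N^*(u)=\max_{u'\le u}N(u')$. By (\ref{indep}) there is a set of size $N^*(u)$ and diameter at most $u$ that is independent for every finite subset of $A$. Apply Lemma Two at $u^2$, with $w=u$ and $s=2u^2N^*(u^3)$. We get
\[
\frac{N^*(u^3)}{u^2}\gg\tau(u^2)\gg\frac{N^*(u)\log u}{u^2N^*(u^3)}.
\]
Thus $g(u)=N^*(u)/\log u$ satisfies $g(u^3)^2\ge c\,g(u)$ for some $c>0$, and so $g(u^3)\ge\min\{c,g(u)\}$. By iteration and monotonicity, $N^*(u)\gg\log u$. Apply Lemma Two again, now at $u$ with $w=\sqrt u$:
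\[
\frac{\log u}u\gg\tau(u)\gg\frac{(\log u)^2}{\max\{u,S(u)\}}.
\]
Hence $S(u)$ has the exact order $u\log u$. For a suitable constant $C_0$, every interval $(u/C_0,u]$ with $u$ large therefore contains $\gg\log u$ terms.

Let $Y$ be a large power of $2$. It follows that $\gg\log Y$ powers of two $y\in[Y,Y^2/2]$ satisfy $N(y)\gg\log Y$. All of them have the first property, for one fixed $M$. Start with $2r$ empty sets, and fill them successively from the red terms of $(Y^2/2,Y^2]$, $(Y^2/4,Y^2/2]$, \dots, $(Y,2Y]$. In all, $O(\log Y)$ terms are moved, and each lies in $(y,100My]$ for $O(1)$ of our values $y$. For one of these values, only $O(1)$ moved terms lie in $(y,x]$. The sets as they stand just after treating $(y,2y]$ have the second property.

\medskip
We now derive a contradiction from the two properties. For $x\le u\le y^4$, Lemma Two applied to $A\cap(y,2y]$ gives
\[
\frac{Mq}u\ge\tau(u)\ge\frac{q\log q}{2\max\{u,S(u)\}}.
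\]
Since $q$ is large, we conclude that
\begin{equation}\label{nojump}
\frac{u\log q}{2M}\le S(u)\le4Mqu .
\end{equation}
Let $P$ consist of $\lceil q/100\rceil$ blue terms in $(y,2y]$ and all blue terms in $(x,y^4]$. Put $T(u)=\sigma(P\cap[1,u])$. Each red term is followed by a larger blue one, so $S(u)\le S(x)+2T(u)+u$. Also $S(x)\ll qy\ll T(u)$. Thus $T(u)\gg u\log q$ on $[x,y^4]$. It follows that $P$ satisfies the second hypothesis of Lemma Four, and that $\sigma(P)\ge y^4$.

By (\ref{nojump}), each interval $(u,qu]\subset(x,y^4]$ contains at least two terms, and hence a red one. Since $q\le(\log y)^B$, we may choose red terms
\[
h_j\in(y^3q^{2j},\,y^3q^{2j+1}],\qquad0\le j\le r .
\]
They lie outside $A_x$, $P$ and the sets $R_j$, so they are independent as required. Their consecutive differences exceed $y^3$, while $\sigma(R_j)\ll y^2\log y$. Let $K$ be the set of unmoved red terms in $(y,2y]$. Then $|K|\ge0.48q$, and Lemma Four gives
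\[
\frac{0.48q}{14y}\le\frac q{100y}+\frac{0.02q+1}y .
\]
This is false for large $q$, and (a) is proved.

\subsection{Proof of (b)}

Let $A$ be extremal, and fix $C=2^{100}$ and $b=200C$.

\head{Definition.} A number $v\in\{1,C,C^2,\dots\}$ is a \textit{drop} if $\tau(Cv)\le C^{-1/5}\tau(v)$. A drop $v$ is a \textit{peak} if $Q(v)\ge(\log v)^{4b}$ and $Q(v)\ge Q(v')$ for every smaller power $v'$ of $C$.

\medskip
If a power $v$ of $C$ is not a drop, then
\begin{equation}\label{rise}
Q(Cv)>C^{4/5}Q(v).
\end{equation}
If $v$ maximizes $Q$ among the powers of $C$ up to $v$, then, since $\tau$ is nonincreasing,
\begin{equation}\label{record}
Q^*(u)\ll u\,\tau(v)\qquad\text{for }u\ge v .
\end{equation}

There are infinitely many drops. Otherwise $\tau(u)\gg u^{-1/5}$, and so $N(y)\ge y^{3/4}$ for arbitrarily large $y$. Then (\ref{count}) gives $N(u)\ll y^{-3/4}u$ for $u\ge y^2$. Lemma One yields $\tau(y^2)\ll y^{-3/4}\log y$, a contradiction.

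There are also arbitrarily large peaks. By (a), we can choose a large $u$ with $Q(u)\ge C(\log u)^{4b}$. Let $v_0$ maximize $Q$ among the powers of $C$ up to $u$. Then $Q(v_0)\ge(\log u)^{4b}$, so $v_0$ is large. By (\ref{rise}), the first drop at or after $v_0$ is a peak.

The precise form of (b) is as follows.

\head{Lemma Seven.} For every sufficiently large peak $v$ there is $X$, with $Cv\le X\le v(\log v)^b$, such that $\Sigma(A_X)$ contains all integers in $[2X,S(X)-2X]$ and $A$ has no term in $(X,S(X)-2X]$. Moreover $N(y)\gg Q(v)$ for some $y\in[v,Cv/2]$.

\head{Proof of Lemma Seven.} One of the $100$ dyadic intervals $(y,2y]$ in $(v,Cv]$ satisfies
\[
\frac{N(y)}y\ge\frac{\tau(v)}{200}\ge100\,\tau(Cv).
\]
Put $q=N(y)$. By (\ref{record}), the numbers $q$, $Q(v)$ and $Q^*(y)$ have the same order. Apply Lemma Five with $x=16Cv$, so that $r\le32C$. The interval $(x,qy/100]$ contains $O(qL^2)$ terms, lying in $r$ intervals of length $2Ly$, and $\tau(qy/100)\ll L^3/y$.

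The intervals $(yL^{3j},yL^{3j+3}]$, for $1\le j\le2r+1$, lie in $(x,qy/100]$ and below $v(\log v)^b$. Each of the $r$ short intervals meets at most two of them. So one of them, say $(X,L^3X]$, contains no term. Since $q\ge L^4(X/y)^2$,
\[
\tau(X)\ll\frac{qL^2}{L^3X}+\frac{L^3}y\ll\frac q{LX}.
\]
For $h\le LX$ we also have $h/y^2\le q/(L^3X)$. By Lemma Three, no integer in $[2X,LX]$ is missing from $\Sigma(A_X)$. Since $S(y/L)\ll qy/L$, Lemma Six extends this interval to $[2X,S(X)-2X]$. No term lies there, by (\ref{indep}), and none lies in $(X,2X)$, by the choice of $X$. QED.

\subsection{Proof of (c)}

Let $v$ be a large peak and take $X$ from Lemma Seven. Put
\[
s=S(X),\qquad s'=s-2X,\qquad H=s/X .
\]
Since $s\gg vQ(v)$, we have $H\gg(\log v)^{3b}\ge(X/v)^3$. Let $m$ be the largest size of an $A_X$-independent set of diameter less than $2X$. By (\ref{indep}), $m\gg Q(v)$.

Lemma Seven shows that any $A_X$-independent set of diameter at most $s'$ has diameter less than $2X$. Thus all terms beyond $X$ exceed $s'$, and at most $m$ of them lie in any interval of length $s'$. Therefore
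\begin{align}
\tau(X)-\tau(u)&\le\frac m{s'}\Bigl(1+\log\frac u{s'}\Bigr)&&\text{for }u\ge s',\label{slow}\\
N(u)&\ll mu/s&&\text{for }u\ge X.\label{thin}
\end{align}
On the other hand, Lemma Two gives $\tau(X)\ge(1-o(1))(m/s)\log H$. The leading coefficients agree, so the next block must be long: for fixed $\varepsilon\in(0,1)$, (\ref{slow}) implies
\begin{equation}\label{long}
\tau(sH^{1-\varepsilon})\ge(\varepsilon-o(1))\frac ms\log H .
\end{equation}

Let $V$ be the first drop at or after $X$, and let $t_\varepsilon$ be the largest power of $C$ not exceeding $sH^{1-\varepsilon}$. By (\ref{thin}), $\tau(t)-\tau(Ct)\ll m/s$ for $t\ge X$. Together with (\ref{long}), this shows that $V>t_\varepsilon$ when $v$ is large. From (\ref{long}) and (\ref{rise}),
\begin{equation}\label{grow}
Q(t)\ge Q(v)\,H^{1-\varepsilon}(t/t_\varepsilon)^{4/5}
\end{equation}
for all powers $t$ of $C$ in $[t_\varepsilon,V]$.

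Take $\varepsilon=1/2$. As $t_{1/2}/v\le H^2$, we get
\begin{equation}\label{poly}
Q(t)\ge Q(v)(t/v)^{1/4}\qquad\text{for powers $t$ of $C$ in }[t_{1/2},V].
\end{equation}
By (\ref{record}), $Q^*(X)\ll H^{1/3}Q(v)$. By (\ref{rise}), $Q$ increases along the powers of $C$ in $[X,V]$. Hence each $t$ in (\ref{poly}) maximizes $Q$ among the powers of $C$ up to $t$. It follows that $V$ is again a peak.

Iterating $v\mapsto V$ gives peaks $v_1<v_2<\cdots$ with associated numbers $X_i$. Put $q_i=Q(v_i)$ and $n_i=|A_{X_i}|$. By (\ref{poly}), $v_i^{1/4}\ll q_i\ll v_i$, with a constant depending on $v_1$. Every fixed power of $\log v_i$ is therefore $q_i^{o(1)}$. Lemma Seven, (\ref{size}) and (\ref{record}) now show that, at $v=v_i$,
\[
n_i,\ m,\ H=q_i^{1+o(1)},\qquad w_i,\ X=v_i\,q_i^{o(1)},\qquad s=v_i\,q_i^{1+o(1)} .
\]
Since $a_{n_i+1}>s-2X$, this proves (iv). Taking $t=V$ in (\ref{grow}), with $\varepsilon$ arbitrarily small, proves (v).

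\medskip
For (vi), note that $\tau(t_{1/2})=v^{-1+o(1)}$, by (\ref{thin}), (\ref{long}) and Lemma One. We show that $\tau$ loses only a factor $V^{o(1)}$ between $t_{1/2}$ and $V$. Let $t\ge t_{1/2}$ be a power of $C$, and let $\rho$ be the least power of $C$ that is at least $\exp\sqrt{\log t}$. We claim that
\begin{equation}\label{flat}
\tau(t\rho)\ge\frac{\tau(t)}{\log t}\qquad\text{whenever }t\rho^4\le V .
\end{equation}
If this fails, some power of two $y\in[t,t\rho/2]$ satisfies
\[
\frac{N(y)}y\ge\frac{\tau(t)}{2\log_2\rho}\ge100\,\tau(t\rho).
\]
Put $q=N(y)$. For large $i$, (\ref{poly}) gives $q\ge t^{1/5}$, and (\ref{record}) gives $Q^*(y)\ll qL$. Lemma Five applies with $x=16t\rho$ and $r\le32\rho$. It yields
\[
\tau(t\rho^4)\le\tau(y\rho^3)\ll\frac{\rho qL^3}{y\rho^3}+\frac{\rho L^4}y\ll\frac{L^3}{\rho^2}\cdot\frac qy\ll\frac{L^3}{\rho^2}\,\tau(t).
\]
But there is no drop in $[t,V)$, so $\tau(t\rho^4)\ge\rho^{-4/5}\tau(t)$. This contradiction proves (\ref{flat}).

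Start at $t_{1/2}$ and replace $t$ by $t\rho$ for as long as $t\rho^4\le V$. There are $O(\sqrt{\log V})$ steps, each losing a factor of at most $\log V$. The remaining stretch contains no drop, so it loses at most $\rho^{4/5}=V^{o(1)}$. Therefore
\[
\frac{q_{i+1}}{v_{i+1}}=\tau(v_{i+1})=\frac{v_{i+1}^{o(1)}}{v_i},
\]
which is (vi).

Finally let $\theta_i=\log w_i/\log n_i$. By (v) and (vi),
\[
\theta_{i+1}\le\bigl(\tfrac12+o(1)\bigr)\theta_i+1+o(1).
\]
Hence $\limsup\theta_i\le2$, which gives (i) at $n=n_i$ for large $i$. Then (ii) follows from (iv), and (iii) from Lemma Seven. This completes the proof of Theorem Two.

\subsection{Proof of (d)}

Suppose that Theorem One fails for some $\varepsilon$. Take counterexamples $A^{(k)}$ with $f(A^{(k)})\to\lambda$. Passing to a subsequence, we may assume that their indicator functions converge pointwise to that of a sum-free set $F$.

Suppose that $F$ is infinite, and let $a_j$ be its $j$th term, where $j\ge6$. For large $k$, (\ref{count}) shows that $A^{(k)}$ has $N(u)\le3u/j$ for all $u\ge ja_j$. By Lemma One, its tail beyond $ja_j$ is $O((\log j)/j)$, uniformly in $k$. Thus $F$ is extremal. By Theorem Two it has an index $n>1/\varepsilon$ satisfying (i)--(iii). These statements depend only on the first $n+1$ terms, so they hold for $A^{(k)}$ when $k$ is large. This is a contradiction.

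Suppose that $F$ is finite. Then $f(F)<\lambda$, so a fixed positive part of $f(A^{(k)})$ comes from terms tending to infinity. By Lemma One, there are $c>0$ and $y=y_k\to\infty$ such that $A=A^{(k)}$ has $q=N(y)\ge cy$. Constants may now depend on $c$.

We use the following special case of S\'ark\"ozy's theorem \cite{Sa}. For each $c>0$ there is an integer $C_1$ such that, for large $y$, the subset sums of any set of at least $cy$ integers in $[1,2y]$ include all multiples in $[C_1y,y^2/C_1]$ of some positive integer $d\le C_1$.

Apply this to $A\cap(y,2y]$. By (\ref{indep}), two terms in $(2y,y^2/C_1]$ that are congruent modulo $d$ differ by less than $C_1y$. So this range contains $O(y)$ terms, lying in $C_1$ intervals of length $C_1y$. By (\ref{count}) and Lemma One, $\tau(y^2/C_1)=o(1)$.

Let $M$ be a large constant. One of the intervals $(yM^j,yM^{j+1}]$, for $1\le j\le2C_1+1$, contains no term. Its left endpoint $X_0=O(y)$ satisfies
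\[
X_0\,\tau(X_0)\le O(y/M)+o(y)\le q/8 .
\]
Now $q/X_0$ is bounded away from $0$, while $\lambda-f(A)\to0$. Put $X=2Ly$. Lemma Three, applied at $X_0$, shows that $\Sigma(A_{X_0})$ contains every integer in $[X,LX]$ when $k$ is large. Since $S(y/L)\le(y/L)^2$, Lemma Six applies. So $\Sigma(A_X)$ contains every integer in $[X,S(X)-2X]$, and no term lies in $(X,S(X)-2X]$. For $n=|A_X|$ we have
\[
n\ge cy,\qquad y<a_n\le2Ly,\qquad s_n\ge cy^2 .
\]
Hence $n>1/\varepsilon$ and (i)--(iii) hold for large $k$. This contradiction proves Theorem One.

\subsection{An Example}

A variant of the construction in Lemma Two shows that $\lambda>2.066$. Begin, following Abbott \cite{Ab}, with
\[
F=\{1,2,4,8\}\cup\{24k+1:1\le k\le55\},\qquad\sigma(F)=37030,
\]
and append
\[
E=\{50001j+24k+1:1\le j\le10,\ 9\le k\le54\}.
\]
Suppose that $24k+1\in F$, with $k\ge1$, is a sum of $p$ smaller terms of this form and a number $u\in[0,15]$. Reduction modulo $24$ forces $p+u\ge25$. Then $p\ge10$, and the sum is at least $24\cdot55+25>\max F$. So $F$ is sum-free.

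For a member of $E$ there are no carries, since $37030+10\cdot1297<50001$. As in (\ref{digits}), a forbidden sum would write an offset $24k+1\le1297$ as a sum of $t\ge1$ offsets, $p$ terms of $F$ above $8$, and $u\in[0,15]$. Here $t+p+u\ge25$, so $t+p\ge10$. The sum is then at least
\[
24\Bigl(9t+\frac{p(p+1)}2\Bigr)+25\ge24\cdot54+25>1297 .
\]
Thus $F\cup E$ is sum-free, and
\[
f(F\cup E)>\frac{15}8+\frac1{24}\sum_{k=1}^{55}\frac1k-\frac{\pi^2}{6\cdot24^2}+\frac{46}{51298}\sum_{j=1}^{10}\frac1j>2.06354+0.00262>2.066 .
\]

\section{Closing Words}

The best earlier bounds known to us are $2.0654<\lambda<2.8570$, due to Yang \cite{Ya1,Ya2}. Earlier work on the form of good sequences concerns the first few terms under the weaker condition (\ref{kappa}): three terms in \cite{LOS} and sixteen in Chen \cite{Ch}. We know of no previous result on the growth of extremal sum-free sequences. The nearest is the density bound in \cite{RS} for Sidon sets of largest reciprocal sum.

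Deshouillers, Erd\H{o}s and Melfi \cite{DEM} constructed sum-free sequences of polynomial growth with $a_{n+1}/a_n\to1$. By Theorem Two, none of these is extremal. Nor is any sequence that is eventually continued greedily. In such a sequence all large integers are subset sums, so $N(y)$ is bounded by (\ref{indep}), contrary to (a).

Several of our tools have older sources. Lemma One is a version of Erd\H{o}s's argument \cite{Er}. Lemma Two develops the progression examples in \cite{LOS,Ab}. Enlarging a set of subset sums one term at a time goes back to Erd\H{o}s and Heilbronn \cite{EH}, and the use of sunflowers to find disjoint sets with equal sums is due to Erd\H{o}s and S\'ark\"ozy \cite{ES}.

Is $\lambda$ attained? By the proof of (d), it would suffice to exclude a finite sequence followed by a block of positive density that escapes to infinity. Is $n_{i+1}$ bounded by a fixed power of $n_i$ in Theorem Two? If so, every extremal sequence has polynomial growth. Both questions ask whether anything is gained by postponing a block for a very long time.

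\end{document}
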